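# Minimax Estimation Error of Positive-Unlabeled TRADES and the Unlabeled Sample Size Needed to Outperform Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning reduces the cost of labeling, and TRADES protects a classifier against adversarial perturbations. Shibazaki, Kawamoto and Kera combined the two. For linear classifiers, they bounded the estimation error and found when this bound is smaller than their bound for supervised TRADES. Comparing two upper bounds, however, does not show which method has the smaller error. In this study, we sharpen the bounds and prove matching lower bounds. The leading term of our upper bound grows as the square root of the TRADES coefficient instead of linearly. When the regularizer is evaluated on the unlabeled sample alone, the term for the positive sample depends on neither this coefficient nor the attack radius. For the logistic loss in high dimension, we show that the resulting PU and supervised rates are minimax optimal up to constants, with no logarithmic gap. Finally, under strong regularization, we determine up to a constant factor how many unlabeled samples are necessary and sufficient for PU learning to have a smaller worst-case error than every supervised learner.

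**Keywords:** positive-unlabeled learning, adversarial robustness, estimation error, minimax lower bound

## 1 Introduction

Many applications supply a few confirmed positive examples and a large unlabeled pool, and also require predictions that are stable under small changes of the input. Shibazaki, Kawamoto and Kera [1] address this situation with PU+TRADES. Their method adds the Kullback–Leibler (KL) regularizer of TRADES [4] to the unbiased or non-negative PU risk estimator [2, 3].

Their analysis concerns linear classifiers with $\|w\|_p\le W$, inputs with $\|x\|_\infty\le C_x$ in dimension $d$, and $\ell_\infty$ attacks of radius $\varepsilon$. Let $\beta$ be the TRADES coefficient, let $1/p+1/q=1$, and put

$$B=C_xWd^{1/q},\qquad \rho=\varepsilon Wd^{1/q},\qquad \Lambda=\beta\min\{\rho,\rho^2\},\qquad H=1+\Lambda. \tag{1}$$

Here $B$ is the largest logit, $\rho$ is the largest change of a logit under attack, and $H$ measures the strength of the regularizer.

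Theorems 5.2, 5.4 and 5.6 of [1] bound the estimation errors of supervised and PU training. Theorem 5.8 of [1] then gives an unlabeled sample size beyond which the PU bound is the smaller one. Two questions remain: how large are the optimal errors, and when is the PU error itself smaller?

The table summarizes our answer to the first question. It assumes the logistic loss, fixed class priors, rates below one, and the conditions of Theorem 5.5. The positive, negative and unlabeled sample sizes are $n_{\rm P},n_{\rm N},n_{\rm U}$.

| Data | The explicit bound in [1] is at least of order | Minimax rate proved here |
|---|---|---|
| Positive and negative | $HB\,(n_{\rm P}^{-1/2}+n_{\rm N}^{-1/2})$ | $\sqrt H\,B\,(n_{\rm P}^{-1/2}+n_{\rm N}^{-1/2})$ |
| Positive and unlabeled | $HB\,(n_{\rm P}^{-1/2}+n_{\rm U}^{-1/2})$ | $B\,n_{\rm P}^{-1/2}+\sqrt H\,B\,n_{\rm U}^{-1/2}$ |

We make three contributions.

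- We improve the bounds for all three estimators analyzed in [1], in every dimension and for every non-negative Lipschitz loss (Theorem 5.2).
- We determine the high-dimensional minimax errors, including their dependence on $B$, $\rho$, $\beta$, the class priors and the sample sizes (Theorem 5.5).
- We replace the comparison of bounds by a two-sided comparison of worst-case errors. For large $H$, the threshold for $n_{\rm U}$ has order $\min\{n_{\rm P}/\pi_{\rm P},\,n_{\rm N}/\pi_{\rm N}\}$, where $\pi_{\rm P},\pi_{\rm N}$ are the priors. No restriction on $n_{\rm N}/n_{\rm P}$ is needed (Theorem 5.7).

## 2 Related Work

We discuss work on PU learning first, and then work on adversarial training and the techniques that we use.

### 2.1 Positive-Unlabeled (PU) Learning

Comparing PU and positive–negative (PN) learning through upper bounds originates with Niu et al. [5]. Their PU bound is the smaller one when $\pi_{\rm P}/\sqrt{n_{\rm P}}+1/\sqrt{n_{\rm U}}<\pi_{\rm N}/\sqrt{n_{\rm N}}$. The closest work to ours, [1], extends this approach to TRADES. Both criteria fail when negative examples are sufficiently abundant.

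In the non-adversarial setting, Hirose et al. [6] optimize the variance of risk estimators that use unlabeled data. Mansouri and Ben-David [7] give upper and lower sample-complexity bounds for PU classification.

### 2.2 Adversarial Training

Adversarial Rademacher complexities of linear classes are studied in [8, 9]. Evaluating a label-free stability term on unlabeled data is an established idea [10, 11], and we adopt it. Benefits of unlabeled data for robustness have been proved in parametric models [12, 13] and in robust PAC learning [14]. Peng [15] proves near-minimax rates for a squared-loss form of TRADES in nonparametric regression. These works do not determine the optimal estimation error for the KL objective of [1].

Our upper bound follows the optimistic-rate principle of Srebro, Sridharan and Tewari [16]. Their theorem for empirical risk minimization assumes smoothness and loses logarithmic factors. The maximized KL term is neither convex nor differentiable, so we use a different argument. It combines self-concordance of the logistic function [17], Maurey sampling with a PAC-Bayes bound [18, 19], PAC-Bayes chaining [20], antithetic multilevel differences [21], and offset symmetrization [22]. The lower bounds use a hypercube of distributions, as in Assouad's method.

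## 3 Preliminaries

This section fixes the sampling model and the losses.

### 3.1 Positive-Unlabeled (PU) Learning

Inputs lie in $\mathcal X=[-C_x,C_x]^d$. The priors $\pi_{\rm P}\in(0,1)$ and $\pi_{\rm N}=1-\pi_{\rm P}$ are known. The class-conditional distributions are $p_{\rm P}$ and $p_{\rm N}$, and $p_{\rm U}=\pi_{\rm P}p_{\rm P}+\pi_{\rm N}p_{\rm N}$.

For $S\in\{{\rm P,N,U}\}$, let $\mathbb E_S$ be expectation under $p_S$, and let $\widehat{\mathbb E}_S$ be the average over $n_S$ i.i.d. draws. The samples are mutually independent. Classifiers are the maps $x\mapsto w^\top x$ with $w\in\mathscr G=\{w:\|w\|_p\le W\}$.

Write $\ell_\pm=\ell(w^\top x,\pm1)$. The classification risk $R_{\rm cl}=\pi_{\rm P}\mathbb E_{\rm P}\ell_++\pi_{\rm N}\mathbb E_{\rm N}\ell_-$ has the estimators

$$\begin{aligned}
\widehat R_{\rm PN}&=\pi_{\rm P}\widehat{\mathbb E}_{\rm P}\ell_++\pi_{\rm N}\widehat{\mathbb E}_{\rm N}\ell_-,\\
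\widehat R_{\rm uPU}&=\pi_{\rm P}\widehat{\mathbb E}_{\rm P}\ell_++\widehat{\mathbb E}_{\rm U}\ell_--\pi_{\rm P}\widehat{\mathbb E}_{\rm P}\ell_-,\\
\widehat R_{\rm nnPU}&=\pi_{\rm P}\widehat{\mathbb E}_{\rm P}\ell_++\max\{0,\widehat{\mathbb E}_{\rm U}\ell_--\pi_{\rm P}\widehat{\mathbb E}_{\rm P}\ell_-\}.
\end{aligned}$$

### 3.2 The TRADES Regularizer

Let $A(u)=\ln(1+e^u)$, so that $A'$ is the sigmoid. The identities $A''=A'(1-A')$, $A'''=A''(1-2A')$ and $A''''=A''(1-6A'')$ give

$$|A'''|\le A'',\qquad |A''''|\le A'',\qquad \tfrac14e^{-|u|}\le A''(u)\le e^{-|u|}. \tag{2}$$

The KL divergence between the predictions at a clean logit $u$ and a perturbed logit $u+s$ is

$$K(u,s)=A(u+s)-A(u)-sA'(u)=s^2\int_0^1(1-\xi)A''(u+\xi s)\,d\xi. \tag{3}$$

We call this the *forward* orientation. Exchanging the two predictions gives the *reverse* orientation, in which the weight $1-\xi$ in the integral becomes $\xi$.

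The derivative in $s$ is $A'(u+s)-A'(u)$ in the forward case and $sA''(u+s)$ in the reverse case. Both have the sign of $s$, so the worst attack shifts the logit by $\pm\varepsilon\|w\|_1$. The regularizer is therefore

$$f_w(x)=\beta\,\psi(w^\top x,\varepsilon\|w\|_1),\qquad \psi(u,r)=\max\{K(u,r),K(u,-r)\}.$$

Since $A''\le1$ and $\int_{\mathbb R}A''=1$, we have $K\le\min\{|s|,s^2\}$. Also $\varepsilon\|w\|_1\le\rho$ on $\mathscr G$. Hence $0\le f_w\le\Lambda$.

## 4 PU+TRADES with a Common Target Risk

To treat all methods together, take $\circ\in\{{\rm PN,uPU,nnPU}\}$ and non-negative weights $a=(a_{\rm P},a_{\rm N},a_{\rm U})$. Define

$$\widehat R^a_\circ(w)=\widehat R_\circ(w)+\sum_Sa_S\widehat{\mathbb E}_Sf_w,\qquad R^a(w)=R_{\rm cl}(w)+\sum_Sa_S\mathbb E_Sf_w. \tag{4}$$

### 4.1 Existing Objectives

Supervised TRADES uses $\circ={\rm PN}$, $a=(\pi_{\rm P},\pi_{\rm N},0)$ and the forward orientation. Its population risk is

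$$R(w)=R_{\rm cl}(w)+\mathbb E_{\rm U}f_w. \tag{5}$$

The PU objectives analyzed in [1, Eqs. (25), (29)] use $a=(\pi_{\rm P},0,1)$ and the reverse orientation. They count the regularizer twice on the positive class, so their population risk differs from (5).

### 4.2 Marginal PU+TRADES

A comparison of errors needs a common target. We therefore also consider *marginal PU+TRADES*, which uses either PU estimator with $a=(0,0,1)$ and the forward orientation. Its population risk is exactly (5).

## 5 Theoretical Analysis

We first bound the estimation error of every objective in (4). We then give matching lower bounds for (5) and compare PU with PN learning.

**Problem Setting 5.1.** Let $p\in[1,\infty]$. The loss $\ell$ is non-negative, $L_\ell$-Lipschitz in the logit, and at most $C_\ell$ on $[-B,B]$. Estimators based on (4) are global minimizers over $\mathscr G$.

### 5.1 Notation

For $\delta\in(0,1)$, set

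$$\kappa=\min\{q,\ln(ed)\},\qquad D_\delta=\kappa(1+B+\rho)^2+\ln(2/\delta).$$

The letters $c,C$ denote positive universal constants that may change between occurrences. For $p>1$, put $\bar q=\lceil q/2\rceil$. Constants $c_p,C_p$ depend only on $\bar q$, so they are universal for $p\ge2$. The variables $\sigma_i$ are independent uniform signs.

### 5.2 Upper Bound on the Estimation Error

Put

$$\Xi_{\rm PN}=\frac{\pi_{\rm P}}{\sqrt{n_{\rm P}}}+\frac{\pi_{\rm N}}{\sqrt{n_{\rm N}}},\qquad \Xi_{\rm uPU}=\Xi_{\rm nnPU}=\frac{\pi_{\rm P}}{\sqrt{n_{\rm P}}}+\frac1{\sqrt{n_{\rm U}}}.$$

**Theorem 5.2 (Upper Bound on the Estimation Error).** *Fix either orientation. Let $\widehat w$ minimize $\widehat R^a_\circ$, and let $R^a_*=\min_{\mathscr G}R^a$. With probability at least $1-\delta$,*

$$\begin{aligned}
R^a(\widehat w)-R^a_*\le{}&C\Big(L_\ell B\sqrt\kappa+C_\ell\sqrt{\ln(2/\delta)}\Big)\Xi_\circ\\
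&+C\sum_{S:\,a_S>0}\min\left\{a_S\Lambda\sqrt{\frac{D_\delta}{n_S}},\ \ \sqrt{\frac{R^a_*\,a_S\Lambda D_\delta}{n_S}}+\frac{a_S\Lambda D_\delta}{n_S}\right\}.
\end{aligned} \tag{6}$$

*Moreover, $R^a_*\le R^a(0)\le\max_y\ell(0,y)$ for all $\beta$ and $\varepsilon$.*

**Interpretation and implications.** The explicit bounds [1, Eqs. (35), (36)] have order $\Gamma_\delta\Xi_\circ$, where

$$\Gamma_\delta=4(L_\ell+4\beta L_{\rm KL})B+8\beta L_{\rm KL}\rho+\sqrt{2\ln(2/\delta)}\,(C_\ell+\beta C_{\rm KL}).$$

Here $L_{\rm KL}$ and $C_{\rm KL}$ are a Lipschitz constant and an upper bound for the KL loss. Evaluating at the logit pair $(0,\rho)$ shows that $L_{\rm KL}\ge\rho/4$ and $C_{\rm KL}\ge\ln\cosh(\rho/2)$. Thus $\beta L_{\rm KL}$ and $\beta C_{\rm KL}$ are both at least $c\Lambda$.

For $p>1$ and $B\ge\max\{1,\rho\}$, the first entry of the minimum in (6) therefore recovers those bounds up to a factor $C_p$. The second entry replaces $\Lambda$ by $\sqrt\Lambda$ in the leading term. For marginal PU+TRADES, the sum contains only $S={\rm U}$, so the $n_{\rm P}$ term is free of $\beta$ and $\varepsilon$.

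**Auxiliary lemmas.** The main step is a Rademacher bound that holds after each loss vector is normalized. We use the convention $0/0=0$.

**Lemma 5.3 (Normalized Complexity of the Regularizer).** *For either orientation and any $x_1,\dots,x_n\in\mathcal X$, the variable*

$$Z=\sup_{w\in\mathscr G}\frac{|\sum_i\sigma_if_w(x_i)|}{(\sum_if_w(x_i)^2)^{1/2}}$$

*satisfies $\mathbb E_\sigma Z\le C\sqrt\kappa\,(1+B+\rho)$.*

**Lemma 5.4 (Relative Uniform Deviation).** *Fix $\lambda>0$ and draw $n$ i.i.d. points from any distribution on $\mathcal X$. With probability at least $1-\delta$, every $w\in\mathscr G$ satisfies*

$$|\widehat{\mathbb E}f_w-\mathbb Ef_w|\le\lambda(\widehat{\mathbb E}f_w+\mathbb Ef_w)+\frac{C\Lambda D_\delta}{\lambda n}.$$

(See Appendices A.2–A.4 for the proofs.)

### 5.3 Minimax Estimation Error

From now on, $\ell(u,y)=A(-yu)$ is the logistic loss, the orientation is forward, and $p>1$. A learner is any measurable, possibly randomized rule with output in $\mathscr G$. Its worst-case error is

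$${\rm Err}(\widehat w)=\sup_{p_{\rm P},\,p_{\rm N}}\mathbb E\Big[R(\widehat w)-\min_{\mathscr G}R\Big],$$

where the supremum ranges over all pairs of distributions on $\mathcal X$.

Let $\mathfrak M_{\rm PN}$ and $\mathfrak M_{\rm PU}$ be the infima of this error over learners using PN and PU data, respectively. Write $\widehat w_{\rm PN}$ for supervised TRADES and $\widehat w_{\rm PU}$ for either form of marginal PU+TRADES. With $\omega_S=\min\{\pi_SH,\sqrt{\pi_SH}\}$, define

$$\mathcal E_{\rm PN}=B\left(\frac{\omega_{\rm P}}{\sqrt{n_{\rm P}}}+\frac{\omega_{\rm N}}{\sqrt{n_{\rm N}}}\right),\qquad \mathcal E_{\rm PU}=B\left(\frac{\pi_{\rm P}}{\sqrt{n_{\rm P}}}+\sqrt{\frac H{n_{\rm U}}}\right). \tag{7}$$

**Theorem 5.5 (Minimax Estimation Error).** *There are constants $c_p,C_p$ such that the following hold for $\bullet\in\{{\rm PN,PU}\}$.*

*(i) If $B\ge\max\{1,\rho\}$, then ${\rm Err}(\widehat w_\bullet)\le C_p(\mathcal E_\bullet+\mathcal E_\bullet^2)$ in every dimension.*

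*(ii) Suppose that*

$$\beta\ge1,\qquad\varepsilon\le C_x/2,\qquad\pi_{\rm P}\le0.9,\qquad B\ge C_p\ln(eH), \tag{8}$$

*and that each of the two sample sizes $n$ appearing in $\mathcal E_\bullet$ satisfies*

$$n\ge B^2,\qquad d\ge(C_pB\sqrt n)^{\bar q}. \tag{9}$$

*Then*

$$\boxed{c_p\min\{1,\mathcal E_\bullet\}\le\mathfrak M_\bullet\le C_p\min\{1,\mathcal E_\bullet\}.} \tag{10}$$

*The lower bound for each summand in (7) needs (9) only for its own sample size. It holds even if the distribution of the other sample is revealed to the learner.*

**Interpretation and implications.** For $p\ge2$, the dimension condition is $d\ge CB\sqrt n$. The explicit bounds in [1] involve the dimension only through $B$ and $\rho$. Under (8) and for $n\ge B^2$, (10) gives the best possible bound of that form.

For fixed priors and a small target error $\epsilon_0$, supervised learning needs order $HB^2/\epsilon_0^2$ labeled examples of each class. PU learning needs order $B^2/\epsilon_0^2$ positives and order $HB^2/\epsilon_0^2$ unlabeled examples. It thus saves a factor of order $H$ in labels. Unlimited negative data cannot provide this saving.

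For example, fix $\beta\ge1$ and $\varepsilon/C_x\in(0,1/2]$, so that $H\asymp B$. The bound in [1] then requires at least order $B^4/\epsilon_0^2$ positives. The optimal numbers have order $B^3/\epsilon_0^2$ for supervised learning and $B^2/\epsilon_0^2$ for PU learning.

**Auxiliary lemma.** A learner can make the regularizer small by shrinking $w$, and a hard distribution must make this costly. Define

$$\phi(u,r)=A(-u)+\beta\psi(u,r).$$

The next lemma keeps the optimal classifier away from both zero and the boundary of $\mathscr G$.

**Lemma 5.6 (Fixing the Scale of the Minimizer).** *There are universal constants $c_0>0$ and $t_0\in(0,1/4)$ with the following property. Under (8), there is a probability measure $\nu$ on $[-B,B]$ such that $F_0(t)=\int\phi(bt,\rho|t|)\,\nu(db)$ satisfies*

$$F_0(t)\ge F_0(1/4)+c_0\qquad\text{for all }t\in[-1,1]\setminus[t_0,1/2].$$

(See Appendices A.5 and A.6 for the proofs.)

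### 5.4 Necessary and Sufficient Unlabeled Sample Size

Define

$$\boxed{n_{\rm U}^\star=H\left(\frac{\omega_{\rm P}}{\sqrt{n_{\rm P}}}+\frac{\omega_{\rm N}}{\sqrt{n_{\rm N}}}\right)^{-2}.}$$

**Theorem 5.7 (Comparison with Every Learner).** *Assume (8), assume (9) for $n_{\rm P}$ and $n_{\rm N}$, and let $\mathcal E_{\rm PN}\le1$.*

*(i) If $n_{\rm U}\ge n_{\rm U}^\star$, then*

$${\rm Err}(\widehat w_{\rm PU})\le C_p\Big(H^{-1/2}+\sqrt{n_{\rm U}^\star/n_{\rm U}}\Big)\,\mathfrak M_{\rm PN}.$$

*(ii) If $n_{\rm U}\le n_{\rm U}^\star$, then*

$${\rm Err}(\widehat w_{\rm PN})\le C_p\Big(\mathcal E_{\rm PN}+\sqrt{n_{\rm U}/n_{\rm U}^\star}\Big)\,\mathfrak M_{\rm PU}.$$

(See Appendix A.7 for the proof.)

Suppose that $H\ge C_p$ and $\mathcal E_{\rm PN}\le c_p$. If $n_{\rm U}\ge C_pn_{\rm U}^\star$, marginal PU+TRADES has a strictly smaller worst-case error than every supervised learner. If $n_{\rm U}\le c_pn_{\rm U}^\star$, supervised TRADES has a strictly smaller worst-case error than every PU learner.

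When $H\ge1/\min\{\pi_{\rm P},\pi_{\rm N}\}$, the threshold $n_{\rm U}^\star$ is within a factor of four of $\min\{n_{\rm P}/\pi_{\rm P},\,n_{\rm N}/\pi_{\rm N}\}$. By comparison, the threshold in [1, Theorem 5.8] always exceeds $n_{\rm N}/\pi_{\rm N}^2$, and it ceases to exist when $n_{\rm N}/n_{\rm P}$ is large.

## 6 Conclusion

We determined the high-dimensional minimax estimation error of the TRADES risk for linear classifiers trained on PN or PU data. The regularizer raises the error by a factor of order $\sqrt H$. In PU learning, this factor affects only the unlabeled term, which yields a separation from all supervised learners.

The results concern worst-case surrogate risk and global empirical minimizers. They do not address optimization or neural networks. Theorem 5.2 also covers $p=1$, $\beta<1$, $H$ exponentially large in $B$, and fixed $d$ with $n\to\infty$, but we do not claim optimality in those regimes.

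## Appendix A Proofs of Theoretical Analysis

### A.1 Standard Results

**(T1) Contraction** [23, Theorem 4.12]. If $g$ is 1-Lipschitz, $g(0)=0$, and $T\subset\mathbb R^n$ is bounded, then

$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_ig(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

**(T2) Rademacher sums** [23, 24]. For a unit vector $z$, the sum $X=\sum_i\sigma_iz_i$ satisfies $\mathbb E|X|\ge1/\sqrt2$, $\mathbb Ee^{X^2/4}\le\sqrt2$, and $(\mathbb E|X|^s)^{1/s}\le\sqrt s$ for $s\ge1$. The expected maximum of the absolute values of $d$ such sums is at most $\sqrt{2\ln(2d)}$.

**(T3) Concentration** [24, Theorems 6.2 and 6.10]. A function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$. For a convex, Euclidean 1-Lipschitz function of independent signs, this probability is at most $e^{-t^2/8}$.

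**(T4) Change of measure** [24, Chapter 4]. For probability measures $Q,\Pi$ and bounded $g$, we have $\mathbb E_Qg\le{\rm KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^g$.

**(T5) Limited independence** [25]. If $N=2^j-1\ge2s+1$, there is a multiset of $2(N+1)^s$ vectors in $\{\pm1\}^N$ whose coordinates, under the uniform distribution, are unbiased and $2s$-wise independent. Dropping coordinates gives, for every $k\ge1$, such a multiset in $\{\pm1\}^k$ of size at most $2(6sk)^s$.

**(T6) Information bound.** Let $\theta$ be uniform on $\{\pm1\}^k$. Suppose the data consist of $n$ i.i.d. draws from $P_\theta$, together with variables independent of these draws and of $\theta$. If some $P_0$ satisfies $n\chi^2(P_\theta\|P_0)\le\eta^2k$ for all $\theta$, then

$$\mathbb E\|\mathbb E[\theta\mid{\rm data}]\|_2^2\le2\sum_jI(\theta_j;{\rm data})\le2I(\theta;{\rm data})\le2\eta^2k.$$

The first step is Pinsker's inequality, and the second uses independence of the $\theta_j$. The third uses $I(\theta;{\rm data})\le n\,\mathbb E\,{\rm KL}(P_\theta\|P_0)$ and ${\rm KL}\le\chi^2$.

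Throughout the appendix, $W_1=Wd^{1/q}$. Thus $\|w\|_1\le W_1$ on $\mathscr G$, $B=C_xW_1$, and $\rho=\varepsilon W_1$.

### A.2 Proof of Lemma 5.3

**(i) Sampling coordinates.** For $w\in\mathscr G$, put $\mu_j=|w_j|/W_1$. Let $Q_w$ give mass $\mu_j$ to ${\rm sgn}(w_j)e_j$, where $e_j$ is the $j$th basis vector, and the remaining mass to the zero vector. Let $\Pi$ give mass $1/2$ to zero and mass $1/(4d)$ to each $\pm e_j$. Then

$${\rm KL}(Q_w\|\Pi)\le\ln4+\sum_j\mu_j\ln(d\mu_j).$$

The sum is at most $\ln d$. For $1<p<\infty$, the inequality $\ln z\le z^{p-1}/(p-1)$ also bounds it by $(q-1)d^{p-1}\sum_j\mu_j^p\le q-1$. For $p=\infty$ it is non-positive. In all cases, ${\rm KL}(Q_w\|\Pi)\le2\kappa$.

Fix a sign $\varsigma$ and define

$$V_i(I)=W_1\big(I^\top x_i,\ I^\top x_i+\varsigma\varepsilon\|I\|_1\big)\in\mathbb R^2.$$

Its coordinates are bounded in absolute value by $b=1+B+\rho$. Under $I\sim Q_w$, its mean is $z_i=(u_i,u_i+\varsigma r)$, where $u_i=w^\top x_i$ and $r=\varepsilon\|w\|_1$.

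By (3), $K(u_i,\varsigma r)=r^2\Phi(z_i)$, where

$$\Phi(u,v)=\int_0^1(1-\xi)A''\big((1-\xi)u+\xi v\big)\,d\xi.$$

For the reverse orientation, replace the leading weight $1-\xi$ by $\xi$. In both cases, (2) gives

$$\Phi(z+h)\le e^{\|h\|_\infty}\Phi(z),\qquad|h^\top\nabla^2\Phi(z)h|\le\|h\|_\infty^2\Phi(z). \tag{A1}$$

**(ii) Multilevel expansion.** Let $N_l=2^l\lceil b^2\rceil$ for $l\ge0$. Given $I_1,\dots,I_{N_l}$, let $\bar V_i$ be the average of the $V_i(I_j)$. For $l\ge1$, let $\bar V_i'$ and $\bar V_i''$ be the averages over the two halves. Set

$$\Delta_{0,i}=\Phi(\bar V_i),\qquad\Delta_{l,i}=\Phi(\bar V_i)-\tfrac12\Phi(\bar V_i')-\tfrac12\Phi(\bar V_i'')\quad(l\ge1).$$

As functions of the $I_j$, these do not depend on $w$. Write $\mathbb E_{w,l}$ for expectation under $Q_w^{\otimes N_l}$. The expectations telescope, so the law of large numbers and bounded convergence give

$$\Phi(z_i)=\sum_{l\ge0}\mathbb E_{w,l}\Delta_{l,i}. \tag{A2}$$

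For $l\ge1$, let $Y=\max\{\|\bar V_i'-z_i\|_\infty,\|\bar V_i''-z_i\|_\infty\}$. By (T3), $\Pr(Y>t)\le8\exp(-2^{l-2}t^2)$. Hence $\mathbb EY^8\le C16^{-l}$ and $\mathbb Ee^{4Y}\le C$.

The point $\bar V_i$ is the midpoint of $\bar V_i'$ and $\bar V_i''$, so the first-order Taylor terms in $\Delta_{l,i}$ cancel. By (A1), $|\Delta_{l,i}|\le\frac12Y^2e^Y\Phi(z_i)$. Cauchy–Schwarz now yields

$$\mathbb E_{w,l}\Delta_{l,i}^2\le C4^{-l}\Phi(z_i)^2. \tag{A3}$$

This also holds for $l=0$. Indeed, $\Delta_{0,i}\le e^{\|\bar V_i-z_i\|_\infty}\Phi(z_i)$, and the exponent obeys the same tail bound.

**(iii) Change of measure.** Define

$$T_l=\frac{|\sum_i\sigma_i\Delta_{l,i}|}{(\sum_i\Delta_{l,i}^2)^{1/2}},\qquad M_l(\sigma)=\mathbb E_{\Pi^{\otimes N_l}}e^{T_l^2/4}.$$

By (T2), $\mathbb E_\sigma M_l\le\sqrt2$. By (T4), $\mathbb E_{w,l}T_l^2\le4(2\kappa N_l+\ln M_l)$ for all $w$ and $\sigma$. Combining this with (A2), (A3) and Cauchy–Schwarz gives

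$$\frac{|\sum_i\sigma_i\Phi(z_i)|}{(\sum_i\Phi(z_i)^2)^{1/2}}\le C\sum_{l\ge0}2^{-l}\sqrt{2\kappa N_l+\ln M_l}.$$

The right side does not depend on $w$. By Jensen's inequality, its expectation is at most $C\sqrt\kappa\,b\sum_l2^{-l/2}\le C\sqrt\kappa\,b$.

**(iv) The maximum over attacks.** Assume $\beta>0$ and restrict to $r>0$, since otherwise $f_w=0$. Consider the vectors $K^\pm=(K(u_i,\pm r))_i$ and $\Psi=(\psi(u_i,r))_i$. The factor $r^2$ cancels in the ratio of step (iii), and $\|K^\pm\|_2\le\|\Psi\|_2$. Therefore

$$\mathbb E\sup_w\frac{|\langle\sigma,K^\pm\rangle|}{\|\Psi\|_2}\le C\sqrt\kappa\,b.$$

Coordinatewise, $\Psi=\frac12(K^++K^-)+\frac12|K^+-K^-|$. Applying (T1) with $g=|\cdot|$ to the vectors $(K^+-K^-)/\|\Psi\|_2$ completes the proof. ∎

### A.3 Proof of Lemma 5.4

Assume $\Lambda>0$, since the other case is trivial.

**(i) Concentration.** For fixed inputs, $Z$ is a convex, 1-Lipschitz function of $\sigma$. By (T3), $\mathbb E_\sigma e^{(Z-\mathbb E_\sigma Z)_+^2/16}\le2$. Since $Z^2\le2(\mathbb E_\sigma Z)^2+2(Z-\mathbb E_\sigma Z)_+^2$, Lemma 5.3 gives

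$$\mathbb Ee^{Z^2/32}\le2e^{C\kappa(1+B+\rho)^2}.$$

**(ii) Ghost sampling and symmetrization.** Put

$$Y=\sup_w\big\{|\widehat{\mathbb E}f_w-\mathbb Ef_w|-\lambda(\widehat{\mathbb E}f_w+\mathbb Ef_w)\big\},\qquad Y_\sigma=\sup_w\Big\{\Big|\frac1n\sum_i\sigma_if_w(x_i)\Big|-\lambda\widehat{\mathbb E}f_w\Big\}.$$

Let $\tau>0$. By Jensen's inequality, replacing $\mathbb Ef_w$ in $Y$ by its average over an independent ghost sample can only increase $\mathbb Ee^{\tau Y}$.

Randomly exchanging each point with its ghost preserves the joint law and the term multiplied by $\lambda$. After the exchange, the supremum is at most $Y_\sigma+Y_\sigma'$, where $Y'_\sigma$ uses the ghost sample. By Cauchy–Schwarz, $\mathbb Ee^{\tau Y}\le\mathbb Ee^{2\tau Y_\sigma}$.

**(iii) Combining the two steps.** Since $f_w^2\le\Lambda f_w$,

$$Y_\sigma\le\sup_{s\ge0}\big\{Z\sqrt{\Lambda s/n}-\lambda s\big\}=\frac{\Lambda Z^2}{4\lambda n}.$$

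Take $\tau=\lambda n/(16\Lambda)$, so that $\mathbb Ee^{\tau Y}\le\mathbb Ee^{Z^2/32}$. Markov's inequality proves the claim. ∎

### A.4 Proof of Theorem 5.2

We use a bounded number of events, so the union bound changes only the constants.

**(i) Classification term.** By (T2), $\frac Wn\mathbb E\|\sum_i\sigma_ix_i\|_q\le B\sqrt{2\kappa/n}$. Apply symmetrization, (T1) and (T3) to each empirical mean in $\widehat R_\circ$. This bounds $\sup_w|\widehat R_\circ-R_{\rm cl}|$ by the first line of (6). For nnPU, we also use that $\max\{0,\cdot\}$ is 1-Lipschitz and that its population argument equals $\pi_{\rm N}\mathbb E_{\rm N}\ell_-\ge0$.

**(ii) Regularization terms.** Split the indices $S$ according to which entry of the minimum in (6) is smaller. This split is deterministic.

For an index of the first kind, Lemma 5.4 with $\lambda=\sqrt{D_\delta/n_S}$ bounds the weighted deviation by $Ca_S\Lambda\sqrt{D_\delta/n_S}$. Let $\Delta$ be the sum of these bounds and the bound in step (i).

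Summing over the remaining indices, put

$$T=\sum a_S\mathbb E_Sf_w,\qquad\widehat T=\sum a_S\widehat{\mathbb E}_Sf_w,\qquad b=\sum\frac{a_S\Lambda D_\delta}{n_S}.$$

If $b=0$, the estimation error is at most $2\Delta$ and we are done. Otherwise, apply Lemma 5.4 with the common value $\lambda=\min\{1/6,\sqrt{b/R_*^a}\}$, read as $1/6$ if $R_*^a=0$. Since $\widehat T+T\le2T+|\widehat T-T|$, rearranging gives $|\widehat T-T|\le3\lambda T+Cb/\lambda$. As $T\le R^a$,

$$|\widehat R^a_\circ(w)-R^a(w)|\le\Delta+3\lambda R^a(w)+Cb/\lambda\qquad\text{for all }w\in\mathscr G.$$

**(iii) Empirical risk minimization.** Apply this inequality at $\widehat w$ and at a population minimizer. Because $3\lambda\le1/2$,

$$R^a(\widehat w)-R_*^a\le4\Delta+12\lambda R_*^a+Cb/\lambda\le4\Delta+C\big(\sqrt{bR_*^a}+b\big).$$

Subadditivity of the square root gives (6). The last assertion of the theorem follows from $f_0=0$. ∎

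### A.5 Proof of Lemma 5.6

**(i) Properties of $\phi$.** Let $0\le r\le\rho$. The function $\psi$ is even in $u$. It is convex and non-decreasing in $r$, and $\psi(u,0)=0$. An example $(x,y)$ has total loss $\phi(yw^\top x,\varepsilon\|w\|_1)$, and

$$\phi(-u,r)=\phi(u,r)+u. \tag{A4}$$

Write $\phi=\max\{\phi_+,\phi_-\}$, where $\phi_\pm=A(-u)+\beta K(u,\pm r)$. For $u\ge0$ we have $\phi=\phi_-\le H$, because $A''(u-\xi r)\ge A''(u+\xi r)$. From (2), (3) and $A''(u)\le A'(-u)\le\min\{1,A(-u)\}$, we get

$$|\partial_u\phi_\pm|,\ |\partial_u^2\phi_\pm|\le\min\{\phi_\pm,H\}. \tag{A5}$$

Thus $\partial_u^2\ln\phi_\pm\ge-2$. Applying the arithmetic–geometric mean inequality to the branch that attains the maximum at $u$ gives

$$\tfrac12\big[\phi(u+v,r)+\phi(u-v,r)\big]\ge e^{-v^2}\phi(u,r). \tag{A6}$$

Next, let

$$J(r)=\int_0^rse^{-s}ds=1-(1+r)e^{-r},\qquad M(r)=1+\beta J(r)\le H.$$

We claim that

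$$\phi(u,r)\le e^{r-u}M(r)\quad(u\ge0),\qquad\phi(u,r)\ge\tfrac1{16}\min\{1,e^{r-u}M(r)\}\quad(u\in\mathbb R). \tag{A7}$$

The upper bound follows from (2), (3) and the identity $r^2\int_0^1(1-\xi)e^{\xi r}d\xi=e^rJ(r)$.

For $u\ge r$, the same facts give $\phi\ge\frac14e^{r-u}(e^{-r}+\beta J(r))$. The last factor is at least $M(r)/4$, because $\beta\ge1$ and $e^{-r}+J(r)\ge1/2$. For $0\le u\le r$, use $\phi(u,r)\ge\phi(u,u)\ge1/16$. For $u\le0$, use $\phi\ge\ln2$. This proves (A7).

**(ii) Penalizing small scales.** For a universal $L>1$ chosen below, put

$$t_0=\frac1{4L},\qquad\gamma=\rho+4\ln M(\rho)+4L,\qquad F_1(t)=\phi(\gamma t,\rho|t|).$$

Condition (8) ensures $\gamma\le B$. By (A7), $F_1(1/4)\le e^{-L}$.

For $0<t\le t_0$, a change of variables shows that $J(\rho t)\ge t^2J(\rho)$. Hence $M(\rho t)\ge\max\{1,t^2M(\rho)\}\ge(t^2M(\rho))^{4t}$, and

$$e^{\rho t-\gamma t}M(\rho t)\ge e^{-4Lt}\,t^{8t}\ge e^{-4}.$$

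By (A7), $F_1(t)\ge c_1:=e^{-4}/16$. The same bound holds for $t\le0$, where $F_1\ge\ln2$.

**(iii) Penalizing large scales.** Put $F_2(t)=\phi(-t,\rho|t|)$, so that $F_2(1/4)\le H$. By (2) and (3), $\psi(u',r)\ge e^{-|u-u'|}\psi(u,r)$. For $t\in[1/2,1]$, convexity in $r$ then gives

$$\psi(t,\rho t)\ge4te^{1/4-t}\,\psi(\tfrac14,\tfrac\rho4)\ge\tfrac32\,\psi(\tfrac14,\tfrac\rho4).$$

Also $\psi(\frac14,\frac\rho4)\ge e^{-1/4}\ln\cosh(\rho/8)\ge c\min\{\rho,\rho^2\}$, and $A(t)-A(1/4)\ge1/8$. Therefore $F_2(t)-F_2(1/4)\ge c_2H$ for a universal $c_2>0$.

**(iv) Combining the two penalties.** Take $\mu=c_1/8$, and choose $L$ so that $e^{-L}\le\min\{c_1/8,\,c_2\mu/2\}$. Let $\nu$ give mass $1-\mu/H$ to $\gamma$ and mass $\mu/H$ to $-1$.

For $t\le t_0$, we have $F_0(t)-F_0(1/4)\ge c_1/2-e^{-L}-\mu\ge c_1/4$. For $t\ge1/2$, the difference is at least $c_2\mu-e^{-L}\ge c_2\mu/2$. ∎

### A.6 Proof of Theorem 5.5

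**(i) Upper bounds.** For the logistic loss and $B\ge\max\{1,\rho\}$, we may take $L_\ell=1$ and $C_\ell=2B$. Also $R_*^a\le\ln2$ and $D_\delta\le C_pB^2\ln(2/\delta)$.

In (6), use the first entry of the minimum when $a_SH\le1$, and the second otherwise. Since $\pi_S\le\omega_S$, the bound is at most $C_p(\mathcal E_\bullet+\mathcal E_\bullet^2)\ln(2/\delta)$. Integrating the tail proves part (i). The learner $w=0$ has error at most $\ln2$, so the upper bound in (10) follows.

For the lower bound, it suffices to treat each summand of (7) separately, truncated at one.

**(ii) Support points and comparison classifiers.** Suppose that

$$d\ge(24\bar qk)^{\bar q}. \tag{A8}$$

Take the multiset in (T5) with $s=\bar q$ and adjoin its negative. Fill the columns of a $k\times d$ matrix with as many complete copies of the result as fit, and set the other columns to zero. By (A8), at least half of the columns are nonzero. Let $h_1,\dots,h_k$ be the rows, and define

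$$t(w)=\mathbf 1^\top w/W_1,\qquad r(w)=\varepsilon\|w\|_1,\qquad v_j(w)=C_xh_j^\top w/8.$$

Then $|t|\le1$ and $\rho|t|\le r\le\rho$.

Limited independence and (T2), applied to the moment of order $2\bar q\ge q$, give $\|\sum_jz_jh_j\|_q\le d^{1/q}\sqrt{2\bar q}\,\|z\|_2$ for all $z\in\mathbb R^k$. By duality,

$$\|v(w)\|_2\le V:=\sqrt{\bar q}\,B\qquad(w\in\mathscr G). \tag{A9}$$

We use two kinds of support points.

- An *anchor example* with label $y$ has input $yb\mathbf 1/W_1$, where $b\sim\nu$ is as in Lemma 5.6. Its expected loss is $\int\phi(bt,r)\,\nu(db)$ for either label.
- For an offset $0<a\le3B/4$, the *probe points* are $x_{j,\pm}=a\mathbf 1/W_1\pm C_xh_j/8$. They lie in $\mathcal X$ and have logits $at\pm v_j$.

For $t\in[t_0,1/2]$ and $\theta\in\{\pm1\}^k$, define

$$w_{t,\theta}=\frac{tW_1}d\Big(\mathbf 1+{\rm sgn}\Big(\sum_j\theta_jh_j\Big)\Big),\qquad{\rm sgn}(0)=0.$$

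This vector is non-negative and has $\ell_p$ norm at most $2tW\le W$. The nonzero columns occur in opposite pairs, so each $h_j$ and the sign vector sum to zero. Consequently,

$$t(w_{t,\theta})=t,\qquad r(w_{t,\theta})=\rho t,\qquad|v_j(w_{t,\theta})|\le tB/8,\qquad v(w_{t,-\theta})=-v(w_{t,\theta}).$$

For uniform $\theta$, (T2) gives

$$\mathbb E\sum_j\theta_jv_j(w_{t,\theta})=\frac{tB}{8d}\,\mathbb E\Big\|\sum_j\theta_jh_j\Big\|_1\ge\frac{t_0B\sqrt k}{23}. \tag{A10}$$

**(iii) A common reduction.** Each family below is indexed by $\theta$. It puts mass $m\le1/2$ on probe points or their negatives, and mass $1-m$ on anchor examples. The anchor labels are allocated, independently of $b$ and $\theta$, to give the prescribed priors. The risk will have the form

$$R_\theta(w)=\bar R(w)+\frac{m\alpha}k\sum_j\theta_jG_j(w),\qquad|G_j(w)|\le G_0|v_j(w)|, \tag{A11}$$

where, for some $\zeta\ge0$,

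$$\bar R(w)=(1-m)\int\phi(bt,r)\,\nu(db)+\frac m{2k}\sum_{j,\pm}\phi(at\pm v_j,r)+\zeta t.$$

By (A6), (A9), Jensen's inequality and monotonicity in $r$, we have $\bar R(w)\ge F(t(w))$, where

$$F(t)=(1-m)F_0(t)+me^{-V^2/k}\phi(at,\rho|t|)+\zeta t.$$

Let $t_*$ minimize $F$ on $[-1,1]$, and put $u_*=at_*$ and $r_*=\rho|t_*|$. By Lemma 5.6, $t_*\in[t_0,1/2]$ whenever

$$m\,\phi(a/4,\rho/4)+2\zeta<c_0/2. \tag{A12}$$

Now draw $\theta$ uniformly, and suppose that (T6) applies with parameter $\eta$. Include the learner's random seed in the data. Conditioning on the data and using Cauchy–Schwarz with (A9), we find that every learner satisfies

$$\mathbb ER_\theta(\widehat w)\ge F(t_*)-\sqrt{2\bar q}\,\eta\,mG_0\frac{\alpha B}{\sqrt k}. \tag{A13}$$

It remains to show that a comparison classifier, which may depend on $\theta$, does better.

**(iv) Both PN terms and the unlabeled term.** Fix a label $y$ with prior $\pi_y$. Put

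$$m=m_0\min\{\pi_y,1/H\},\qquad m_0=\min\{c_0/4,\,1/2\}.$$

Give the example $(yx_{j,\pm},y)$ mass $m(1\pm\alpha\theta_j)/(2k)$. Then (A11) holds with $\zeta=0$ and

$$G_j=\tfrac12\big[\phi(at+v_j,r)-\phi(at-v_j,r)\big].$$

By (A5), we may take $G_0=H$. Condition (A12) holds because $mH\le c_0/4$.

*Choice of offset.* We choose $a$ so that, for a universal $c_3>0$,

$$|\partial_u\phi(u_*,r_*)|\ge c_3H. \tag{A14}$$

Let $\rho_0=20/t_0$. If $\rho\ge\rho_0$, take $a=1$. Then $r_*\ge20$ and $A''(u_*)\ge1/5$. Using $\beta\ge1$,

$$\partial_u\phi(u_*,r_*)=-A'(-u_*)+\beta\big[A'(u_*-r_*)-A'(u_*)+r_*A''(u_*)\big]\ge\beta\Big(\frac{r_*}5-2\Big)\ge\frac{t_0H}{20}.$$

If $\rho<\rho_0$, take $a=(\rho_0+1)/t_0$. Then $u_*-\xi r_*\in[1,a]$ for $\xi\in[0,1]$. On this fixed interval, $A'''\le-c$. Differentiating (3) gives $-\partial_u\phi(u_*,r_*)\ge c(1+\beta r_*^2)\ge c_3H$.

In both cases $a$ is a universal constant, so $a\le3B/4$ by (8).

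*Risk of the comparison classifier.* For every real $v$,

$$|\phi(u_*+v,r_*)-\phi(u_*,r_*)-v\,\partial_u\phi(u_*,r_*)|\le2Hv^2/t_0.$$

For $|v|\le t_0$, this follows from Taylor's theorem and (A5), because $u_*\ge t_0$ and $\phi=\phi_-$ on $[0,\infty)$. For $|v|>t_0$, it follows from the Lipschitz bound in (A5).

Let $\varsigma=-{\rm sgn}\,\partial_u\phi(u_*,r_*)$ and $c_4=c_3t_0/23$. Using (A9), (A10), (A14) and $(1-e^{-V^2/k})\phi(u_*,r_*)\le HV^2/k$, we obtain

$$\mathbb ER_\theta(w_{t_*,\varsigma\theta})\le F(t_*)+\frac{3mHV^2}{t_0k}-c_4mH\frac{\alpha B}{\sqrt k}. \tag{A15}$$

*Choice of $k$ and $\alpha$.* In each application below, only one sample has a law that depends on $\theta$. Let $n$ be its size, and let $\tau$ be the probability that one of its draws is a probe example. The $\chi^2$ divergence of one draw from the version with $\theta=0$ is at most $\tau\alpha^2$. For constants $\eta\le1/2$ and $C_1\ge1$, set

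$$N=\max\{n\tau,\,C_1^2B^2\},\qquad k=\lceil C_1B\sqrt N\rceil,\qquad\alpha=\eta\sqrt{k/N}.$$

Then $k\le2N$, so $\alpha\le1$. Also $n\tau\alpha^2\le\eta^2k$, so (T6) applies. Subtracting (A15) from (A13) shows that the average estimation error is at least

$$\frac{mHB}{\sqrt N}\left[\eta\big(c_4-\sqrt{2\bar q}\,\eta\big)-\frac{3\bar q}{t_0C_1}\right].$$

Choose $\eta$ small and then $C_1$ large, both depending only on $\bar q$. This gives

$${\rm Err}(\widehat w)\ge c_p\,mH\min\{1,\,B/\sqrt{n\tau}\}. \tag{A16}$$

Since $k\le2C_1^2B\max\{\sqrt n,B\}$, condition (A8) holds whenever

$$d\ge\big(C_pB\max\{\sqrt n,B\}\big)^{\bar q}. \tag{A17}$$

In particular, it holds under (9).

*PN data.* Let $S$ be the class with label $y$. Then $n=n_S$ and $\tau=m/\pi_S$, and the other class-conditional distribution does not depend on $\theta$. We have $H\sqrt{m\pi_S}=\sqrt{m_0}\,\omega_S$, so (A16) gives

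$$\mathfrak M_{\rm PN}\ge c_p\min\Big\{1,\ \pi_SH,\ \frac{B\omega_S}{\sqrt{n_S}}\Big\}=c_p\min\Big\{1,\ \frac{B\omega_S}{\sqrt{n_S}}\Big\}.$$

The equality uses $n_S\ge B^2$ and $\omega_S\le\pi_SH$.

*PU data.* Take $y=-1$, $n=n_{\rm U}$ and $\tau=m$. The distribution $p_{\rm P}$ does not depend on $\theta$. Since $\pi_{\rm N}\ge1/10$, we have $m_0/(10H)\le m\le m_0/H$. Thus, under (8) and (A17),

$$\mathfrak M_{\rm PU}\ge c_p\min\{1,\,B\sqrt{H/n_{\rm U}}\}. \tag{A18}$$

**(v) The positive term for PU data.** We now hold the marginal distribution fixed and perturb the labels. Let $n=n_{\rm P}\ge B^2$. For a small constant $\eta\le1/10$, set

$$a=\frac{3B}4,\qquad m=\frac{\pi_{\rm P}}2,\qquad k=\Big\lceil\frac{\sqrt n}B\Big\rceil,\qquad\alpha=\eta\sqrt{\frac kn}.$$

Condition (9) implies (A8). Also $k\le2n/B^2$, so $\alpha B\le\sqrt2\,\eta$.

Give each $x_{j,\pm}$ mass $m/(2k)$, and label it $-1$ with probability $\alpha(1\pm\theta_j)$. The total positive and negative probe masses are $m(1-\alpha)\le\pi_{\rm P}$ and $m\alpha\le\pi_{\rm N}$. The anchor examples can therefore complete the priors, and $p_{\rm U}$ does not depend on $\theta$.

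By (A4), the representation (A11) holds with $G_j=v_j$, $G_0=1$ and $\zeta=m\alpha a\le\eta$. The $\chi^2$ divergence of $p_{\rm P}$ from its version with $\theta=0$ is at most

$$\frac{m\alpha^2}{\pi_{\rm P}(1-\alpha)}\le\alpha^2.$$

Hence (T6) and (A13) apply.

For $t\in[t_0,1/2]$ and $|v|\le tB/8$, the condition $\rho\le B/2$ gives $at+v-\rho t\ge t_0B/8$. By (A5) and (A7), both $\phi$ and $|\partial_u^2\phi|$ at $(at+v,\rho t)$ are at most

$$He^{-t_0B/8}\le\eta^2/B^2.$$

The last inequality follows from (8) when $C_p$ is large enough in terms of $\eta$. In particular, (A12) holds if $3\eta<c_0/2$.

Taylor's theorem, with the first-order terms cancelling in each pair of probe points, now gives

$$\bar R(w_{t_*,-\theta})-F(t_*)\le\frac32\,m\,\frac{\eta^2}{B^2}\,\frac{V^2}k\le2\bar q\,m\eta^2\frac B{\sqrt n}.$$

By (A10), the second term of (A11) at $w_{t_*,-\theta}$ has expectation at most $-m\eta t_0B/(23\sqrt n)$. Together with (A13), this yields

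$${\rm Err}(\widehat w)\ge\frac{m\eta B}{\sqrt n}\Big(\frac{t_0}{23}-4\bar q\eta\Big)\ge c_p\frac{\pi_{\rm P}B}{\sqrt{n_{\rm P}}}$$

for $\eta$ small enough in terms of $\bar q$.

This proves the lower bound for all four summands. In each construction the law of the other sample is independent of $\theta$, which proves the final assertion of the theorem. ∎

### A.7 Proof of Theorem 5.7

By definition, $B\sqrt{H/n_{\rm U}}=\mathcal E_{\rm PN}\sqrt{n_{\rm U}^\star/n_{\rm U}}$. We also have $\omega_S\ge\pi_S\sqrt H$.

**(i)** For $n_{\rm U}\ge n_{\rm U}^\star$, these facts give

$$\mathcal E_{\rm PU}\le\Big(H^{-1/2}+\sqrt{n_{\rm U}^\star/n_{\rm U}}\Big)\mathcal E_{\rm PN}\le2.$$

Theorem 5.5 yields ${\rm Err}(\widehat w_{\rm PU})\le C_p\mathcal E_{\rm PU}$ and $\mathfrak M_{\rm PN}\ge c_p\mathcal E_{\rm PN}$. The claim follows.

**(ii)** We have $n_{\rm U}\le n_{\rm U}^\star\le\Xi_{\rm PN}^{-2}\le\max\{n_{\rm P},n_{\rm N}\}$. Hence (A17) holds for $n=n_{\rm U}$, and (A18) gives

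$$\mathfrak M_{\rm PU}\ge c_p\min\Big\{1,\ \mathcal E_{\rm PN}\sqrt{n_{\rm U}^\star/n_{\rm U}}\Big\}.$$

Combining this with ${\rm Err}(\widehat w_{\rm PN})\le C_p\mathcal E_{\rm PN}$ completes the proof. ∎
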